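# Greedy Entropy Rate Clustering Is Mean Shift, and Exact Optimization Is Not: Wide Gaussian Kernels in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy rate clustering selects a spanning forest of a similarity graph. Its objective adds the entropy rate of a random walk to a term that rewards balanced cluster sizes. We determine what the method estimates from a large sample. The data come from a smooth positive density with nondegenerate critical points in dimension $d\ge3$. The graph is complete, with Gaussian weights of bandwidth $n^{-a}$, where $0<a<1/\max(2d,d+4)$.

We prove that the greedy algorithm performs mean shift steps. For balancing weights in an explicit range, its clusters converge to the basins of attraction of the modes, even when too many clusters are requested. The lower end of the range is sharp for bimodal Gaussian mixtures.

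We then prove that exact optimization loses this property. For a fixed number of clusters and every choice of the balancing weight, the non-negligible clusters of an exact maximizer have asymptotically equal sizes. If the basins have unequal masses, no weight makes the exact maximizer consistent.

## 1. Introduction

Liu, Tuzel, Ramalingam and Chellappa [1] introduced the entropy rate objective for superpixel segmentation. They proved that it is monotone and submodular, and that a greedy algorithm attains half of its optimum over forests. They closed by asking how well the formulation applies to general clustering problems.

An approximation ratio does not answer this question, because it says nothing about which points are grouped together. A user of the method needs to know the following:

- Which partition of the population does the algorithm approach as the sample grows?
- How should the balancing weight and the number of clusters be chosen?
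- Would a better optimizer of the same objective give better clusters?

We answer these questions for samples from a smooth density in dimension at least three, with a Gaussian kernel that is wide relative to the spacing of the points.

The answers differ from the motivation for the objective. The entropy rate enters through the weighted degrees, which form a kernel density estimate, and the greedy algorithm climbs this estimate. Under greedy optimization the balancing term does not equalize the clusters. It keeps two large basins apart until the outliers have been absorbed. Under exact optimization it does equalize the non-negligible clusters, whatever the masses of the basins.

### 1.1. Related Work

The method was applied to general clustering in [2]. Its factor $1/2$ comes from Fisher et al. [3], and the algorithm of Călinescu et al. [4] raises it to $1-1/e$. We know of no earlier statistical guarantee for the greedy output or for the optimum.

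Clustering by basins of attraction goes back to Fukunaga and Hostetler [5], and Chacón [6] gives a population framework for it. Mean shift [7], the graph method of Koontz et al. [8] and quick shift [9] are all designed to climb a density estimate. Consistency results for such methods appear in [10, 11]. The closest result is that of Arias-Castro, Coda and Qiao [12], who analyze an algorithm that moves to the neighbor of highest degree. Our comparison of a discrete path with a gradient line follows the approach of these works. In our setting the climbing rule must first be derived from the objective, and we must also control the merges, which depend on cluster sizes.

Hartigan [13] showed that single linkage is inconsistent in dimension above one. Stuetzle [14] proposed pruning the minimum spanning tree by cluster size, which resembles the role that the balancing term has here. Chaudhuri et al. [15] give consistent estimators of the cluster tree.

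### 1.2. Contribution

Under the assumptions of Section 3.1, we prove the following.

- For subpolynomial balancing weights, the first greedy edge at each point of a bounded region is a shortened mean shift step.
- Above an explicit threshold on the weight, the greedy output converges to the basins. The threshold is sharp for bimodal Gaussian mixtures.
- With the parameter rule of [1] and a slowly growing number of clusters, the algorithm recovers the basins without being told how many there are.
- For a fixed number of clusters, exact maximization is inconsistent for every choice of the weight, unless all basins have the same mass.

Section 2 fixes notation and Section 3 states the model. Section 4 presents the theorems, and Section 5 applies them to parameter selection. The proofs are in the appendices.

## 2. Preliminaries

**Forests:** The clusters of a forest on $n$ points are its trees. The mass of a cluster is its number of points divided by $n$.

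**Merging entropy:** Logarithms are natural. For $p,q\ge0$, let
$$J(p,q)=(p+q)\log(p+q)-p\log p-q\log q.$$
This function is nonnegative and nondecreasing in each argument. It satisfies $J(p,q)\le(p+q)\log2$. If $p+q\le1$, it also satisfies $J(p,q)\le p\log(e/p)$.

**Modes and basins:** Let $z_1,\dots,z_M$ be the local maxima of a density $f$. The basin $D_k$ consists of the points that the flow $\dot x=\nabla\log f(x)$ carries to $z_k$. We write
$$\pi_k=\int_{D_k}f,\qquad J_*=\min_{k\ne l}J(\pi_k,\pi_l).$$
A clustering method is consistent if the basins can be matched to distinct clusters so that all but $o(n)$ points lie in the cluster of their basin.

**Mean shift:** For a sample $x_1,\dots,x_n$ and a bandwidth $\sigma$, let
$$N=n(2\pi\sigma^2)^{d/2},\qquad \hat f(x)=\frac1N\sum_i e^{-|x-x_i|^2/2\sigma^2}.$$
The mean shift vector $m(x)=\sigma^2\nabla\log\hat f(x)$ points from $x$ to the kernel-weighted mean of the sample.

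**Conventions:** $Q$ denotes a fixed ball. The positive constants $c,C$ may change between uses. They may depend on $f$, $Q$ and other fixed parameters, but not on $n$.

## 3. Problem Formulation

### 3.1. Graph Construction

We make two assumptions throughout.

**(A1)** The points are independent draws from a density $f$ on $\mathbb R^d$ with $d\ge3$. The density is positive and $C^3$, and it tends to zero at infinity. It has finitely many critical points, all nondegenerate.

**(A2)** The bandwidth is $\sigma=n^{-a}$ with $0<a<1/\max(2d,d+4)$.

We use the complete graph on the sample, with
$$w_{xy}=e^{-|x-y|^2/2\sigma^2},\qquad w_x=\sum_{y\ne x}w_{xy},\qquad w_T=\sum_xw_x.$$
Given a set $A$ of selected edges, the *load* of $x$ is $\sum_{y:\,xy\in A}w_{xy}$. It is at most the degree of $x$ in $A$. As in [1], the rest of $w_x$ is placed on a self loop, whose weight we call $\ell_x$.

### 3.2. Entropy Rate

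The walk follows a selected edge $xy$ with probability $w_{xy}/w_x$ and stays at $x$ with probability $\ell_x/w_x$. Let $\mathcal H(A)$ be its entropy rate under the stationary law $w_x/w_T$. Adding an edge $e=xy$ of weight $w$ increases $w_T\mathcal H$ by
$$g(e\mid A)=J(\ell_x-w,w)+J(\ell_y-w,w).\tag{1}$$
The largest gains turn out to be $L+O(1)$, where
$$L=2\log N+2.$$

### 3.3. Balancing Function

Let $N_A$ be the number of clusters and $H(Z_A)$ the entropy of their masses. The objective of [1] is
$$\mathcal F(A)=\mathcal H(A)+\lambda\,\big(H(Z_A)-N_A\big),\tag{2}$$
maximized over forests with $K$ trees. Joining clusters of masses $p$ and $q$ increases the balancing term by $1-J(p,q)$. We measure the balancing weight by
$$\theta=\lambda w_T\ge0.$$
It may depend on $n$ and on the data.

## 4. Optimization

### 4.1. Greedy Heuristic

The greedy algorithm starts with no edges. It repeatedly adds the edge between two clusters that increases $\mathcal F$ the most, and it stops at $K$ clusters. Let $p(x)$ be the other end of the first edge selected at $x$ when the algorithm is run to a spanning tree.

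**Theorem 1.** *Assume (A1), (A2) and $\theta\le n^{o(1)}$. Almost surely, for every ball $Q$ and uniformly over the sample points $x\in Q$,*
$$p(x)=x+\frac{m(x)+O(\sigma^2n^{-c})}{2\log(1+w_x)}.$$

Away from critical points $|m(x)|$ has order $\sigma^2$, so the error is of lower order. The reason for the formula is that the gain of a short edge is close to $w_{xy}(\log w_x+\log w_y+2-2\log w_{xy})$. The best neighbor therefore trades distance against estimated log density. Appendix A contains the proof.

The next theorem identifies the output.

**Theorem 2.** *Assume (A1), (A2) and $\theta\le n^{o(1)}$. The following hold almost surely.*

*(a) Let $M\le K=o(n)$. If $M\ge2$, assume also that $\liminf\theta/L>1/J_*$. Then for large $n$ the greedy output has distinct clusters $S_1,\dots,S_M$ such that, in every ball $Q$, all but $O(n^{1-c})$ sample points of $D_k$ lie in $S_k$. In particular, the algorithm is consistent.*

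*(b) Let $M=2$, let $K$ be fixed, and assume $\limsup\theta/L<1/J_*$. Consider those $n$ for which at least $K$ sample points have no other point within distance $\sigma\log n$. Along these $n$, the mass of the largest greedy cluster tends to one.*

The dimension enters near the modes. Within distance $\rho$ of a mode, the log density varies by order $\rho^2$, while the balancing penalty has order $\theta\rho^d$. For $d\ge3$ the penalty is the smaller of the two, so a single cluster forms at each mode. By the time two of these clusters meet, they are heavy enough for the penalty to keep them apart. Appendix B contains the proof.

### 4.2. Exact Maximization

The optimum of (2) obeys a different law.

**Theorem 3.** *Assume (A1) and (A2), and fix $K$. Almost surely, the following holds for every sequence of weights $\lambda_n\ge0$ and all maximizers $A_n$ of (2) over forests with $K$ trees. Every subsequential limit of the sorted cluster masses of $A_n$ has the form*
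$$\Big(\frac1j,\dots,\frac1j,0,\dots,0\Big),\qquad 1\le j\le K.$$
*Hence, if $\pi_1,\dots,\pi_M$ are not all equal, exact maximization is inconsistent for every choice of the weights.*

If $\theta$ is bounded, cutting off an outlier is better than separating two basins. If $\theta$ diverges, the optimizer can reroute large subtrees along thin paths. This changes $w_T\mathcal H$ by a bounded amount, so the balancing term decides the masses. Appendix C contains the proof.

The approximation ratio does not detect this difference. Under the hypotheses of Theorem 2(a), the greedy output attains a $1-o(1)$ fraction of the maximum of $\mathcal F(A)-\mathcal F(\emptyset)$, as shown in Appendix B.3.

## 5. Parameter Selection

The rule in [1] is $\lambda=\beta K\lambda'$. Here $\lambda'>0$ is fixed by the user, and $\beta$ is the largest single-edge gain in the entropy rate divided by the largest single-edge gain in the balancing term. By (3) and Lemmas 1 and 2 below, the first gain is $(L+O(1))/w_T$. The second is $1-o(1)$. Thus
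$$\theta/L=(1+o(1))\,K\lambda'.$$

For fixed $K\ge M$, the rule is therefore consistent whenever $K\lambda'J_*>1$. If $K\to\infty$ with $K\le n^{o(1)}$, it is consistent for every density satisfying (A1) and every $\lambda'$. The output then has exactly $M$ non-negligible clusters.

Supplying the true number of clusters can fail. Let $f$ be a bimodal Gaussian mixture satisfying (A1), and take $K=2$ with the value $\lambda'=1/2$ used in [1]. Then $K\lambda'J_*\le\log2<1$.

The isolation condition of Theorem 2(b) also holds with probability tending to one. Indeed, $|\nabla\log f|=O(\sqrt{\log n})$ on the shell $\{n^{a-1}\le f\le2n^{a-1}\}$, so the shell contains $n^{a-o(1)}$ points. Each has a neighbor within $\sigma\log n$ with probability $O(n^a\sigma^d\log^dn)=o(1)$. The output therefore collapses to one large cluster.

## 6. Conclusion

On complete graphs with wide Gaussian kernels in dimension at least three, greedy entropy rate clustering is a mode-seeking method, and it is consistent for suitable balancing weights. Exact maximization of the same objective is inconsistent whenever the basins have unequal masses.

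The proofs do not cover $d\le2$, narrower kernels, or graphs of bounded degree such as the 8-connected pixel grid. We leave these cases open.

## References

[1] M.-Y. Liu, O. Tuzel, S. Ramalingam, R. Chellappa. Entropy rate superpixel segmentation. CVPR, 2011.

[2] M.-Y. Liu, O. Tuzel, S. Ramalingam, R. Chellappa. Entropy-rate clustering: cluster analysis via maximizing a submodular function subject to a matroid constraint. IEEE TPAMI, 2014.

[3] M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. Math. Programming Study, 1978.

[4] G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.

[5] K. Fukunaga, L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans. Inf. Theory, 1975.

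[6] J. Chacón. A population background for nonparametric density-based clustering. Statistical Science, 2015.

[7] D. Comaniciu, P. Meer. Mean shift: a robust approach toward feature space analysis. IEEE TPAMI, 2002.

[8] W. Koontz, P. Narendra, K. Fukunaga. A graph-theoretic approach to nonparametric cluster analysis. IEEE Trans. Computers, 1976.

[9] A. Vedaldi, S. Soatto. Quick shift and kernel methods for mode seeking. ECCV, 2008.

[10] E. Arias-Castro, D. Mason, B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. JMLR, 2016.

[11] E. Arias-Castro, W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023.

[12] E. Arias-Castro, E. Coda, W. Qiao. Graph Max Shift: a hill-climbing method for graph clustering. arXiv:2411.18794.

[13] J. Hartigan. Consistency of single linkage for high-density clusters. JASA, 1981.

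[14] W. Stuetzle. Estimating the cluster tree of a density by analyzing the minimal spanning tree of a sample. J. Classification, 2003.

[15] K. Chaudhuri, S. Dasgupta, S. Kpotufe, U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. IEEE Trans. Inf. Theory, 2014.

## A. Proof of Theorem 1

We first record the sampling estimates. We then convert gains to costs and locate the first edge at a vertex.

### A.1. Sampling estimates

Let
$$u=-\log\hat f,\qquad u_0=-\log f,\qquad \tau=\sigma^2/L,\qquad r=\big((\log n)^2/n\big)^{1/d}.$$
By (A2), the quantities $r/\tau$, $1/(n\sigma^{d+4})$ and $1/(n\sigma^{2d})$ are $O(n^{-c})$. Almost surely, the following hold for every $Q$ and all large $n$.

- **(E1)** $u\to u_0$ in $C^2(Q)$, and $|\nabla u-\nabla u_0|\le n^{-c}$ on $Q$.
- **(E2)** $u\ge-C$ at every sample point.
- **(E3)** Every ball of radius $R\in[r,1]$ centered in $Q$ contains between $cnR^d$ and $CnR^d$ sample points.

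These follow from Bernstein's inequality and the Borel–Cantelli lemma. For (E1), a union bound over a polynomial-size grid shows that a derivative of $\hat f$ of order $i\le2$ deviates from its mean by $O(\sqrt{\log n/(n\sigma^{d+2i})})$. Its bias is $O(\sigma)$. For (E2), condition on the sample point and use that $f$ is bounded. For (E3), use a grid of centers, dyadic radii, and $nr^d=(\log n)^2$.

We work on this event from now on and enlarge $Q$ by fixed amounts when needed.

### A.2. The cost of an edge

Define $\operatorname{cost}(e\mid A)=L-g(e\mid A)$. With $s=|x-y|^2/2\sigma^2$, define
$$\varphi(x,y)=L-e^{-s}\big(L+2s-u(x)-u(y)\big).$$
At sample points $1+w_x=Ne^{-u(x)}$. We also have
$$w\log(\ell/w)+w-w^2/\ell\ \le\ J(\ell-w,w)\ \le\ w\log(\ell/w)+w.$$
Hence (1) gives, for all $e$ and $A$,
$$\varphi(e)\le\operatorname{cost}(e\mid A)\le L.\tag{3}$$
If both ends of $e$ lie in $Q$ and have load at most $\varepsilon N$, where $1/N\le\varepsilon=o(1)$, then
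$$\operatorname{cost}(e\mid A)\le\varphi(e)+C\varepsilon.\tag{4}$$

Let $\tau_x=\sigma^2/(L-2-2u(x))$. At a sample point this equals $\sigma^2/(2\log(1+w_x))$, and on $Q$ it is $(1+o(1))\tau$.

**Lemma 1.** *All pairs of sample points have $\varphi\ge-C$. For fixed $T$, those with $\varphi\le T$ have length $O(\sqrt\tau)$.*

*There are functions $\Phi$ and $P(x)=x+h(x)$ on $Q$ such that, for $|y-x|=O(\sqrt\tau)$,*
$$\varphi(x,y)=\Phi(x)+(1+o(1))\frac{|y-P(x)|^2}{2\tau}.\tag{5}$$
*Here $h(x)=-\tau_x\nabla u(x)+O(\tau^2)$, and $h$ is $O(\tau)$-Lipschitz. The function $\Phi$ equals $2u+O(\tau)$ and has bounded second derivatives.*

*Proof.* By (E2), $\varphi\ge L-e^{-s}(L+2s+C)$. The right side increases with $s$ and equals $-C$ at $s=0$. It exceeds $T$ at $s=C'/L$ for a large constant $C'$. This proves the first two claims.

Let $\Psi(x,h)=\varphi(x,x+h)$. Then $\Psi(x,0)=2u(x)$ and $\partial_h\Psi(x,0)=\nabla u(x)$. For $|h|=O(\sqrt\tau)$ we have $s=O(1/L)$, and differentiation gives
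$$\partial_{hh}\Psi=\tau^{-1}\big(I+O(1/L)\big).$$
So $\Psi(x,\cdot)$ has a unique minimizer $h(x)=O(\tau)$ in this range. Its minimum $\Phi(x)$ is $2u(x)+O(\tau)$, and (5) follows.

For $|h|=O(\tau)$, the same differentiation gives $\partial_{hh}\Psi=\tau_x^{-1}I+O(1)$, with $\partial_{xx}\Psi$ and $\partial_{xh}\Psi$ bounded. The first estimate gives the formula for $h$. The remaining claims follow from
$$Dh=-(\partial_{hh}\Psi)^{-1}\partial_{hx}\Psi,\qquad D^2\Phi=\partial_{xx}\Psi+\partial_{xh}\Psi\,Dh.\qquad\square$$

We will often use one consequence. For fixed $T$, every edge at a point $x\in Q$ with $2u_0(x)>T+1$ has $\varphi>T$. If $Q$ is large enough, at least $cn$ sample points are of this kind.

Fix $\alpha\in(0,a)$ so small that $n\sigma^{2d}\ge n^{(d+2)\alpha}$, and let $R_0=\sigma n^{-\alpha}$. Call a vertex of a forest *light* if its load is at most $n^{-\alpha}N$.

**Lemma 2.** *In any forest, all but $O(n^\alpha\sigma^{-d})$ vertices are light. If light vertices of $Q$ occur in two different trees, then some edge between two trees has cost at most $C$, where $C$ depends on $Q$.*

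*Proof.* The degrees sum to less than $2n$, which gives the count. It is $o(nR_0^d)$, so by (E3) every ball of radius $R_0$ in $Q$ contains a light vertex.

Any two light vertices of $Q$ are thus joined by a chain of light vertices with steps of length $O(R_0)$. If the two vertices lie in different trees, some step joins different trees. Since $R_0^2/\tau\to0$, its cost is bounded by (4) and (5). $\square$

### A.3. The first edge at a vertex

Run the greedy algorithm to a spanning tree. At each step it minimizes the *score*
$$\operatorname{cost}(e\mid A)+\theta J(p,q),$$
where $p$ and $q$ are the masses joined by $e$. Since $J$ is monotone, scores can only increase as $A$ grows. The selected scores are therefore nondecreasing.

Let $A_t$ be the set of edges selected with score at most $t$. Then:

- **(G1)** Every $e\in A_t$ has $\varphi(e)\le t$.
- **(G2)** Every edge between two clusters of $A_t$ has score greater than $t$ with respect to $A_t$.

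Let $\delta=r/\tau+\sqrt\sigma$, which is $O(n^{-c})$. Fix a sample point $x\in Q$ and set $t=\Phi(x)+C_0\tau\delta^2$. Suppose that $x$ is isolated in $A_t$.

By (E3), there is a sample point $y\ne x$ within $r$ of $P(x)$. Since $t\le\Phi(y)+C\tau$, (G1) and (5) show that all edges of $A_t$ at $y$ have length $O(\tau)$. The load of $y$ is thus at most $Cn\tau^d$. Because $d\ge3$, this is at most $C\sigma\tau N$.

By (4) and (5), the score of $xy$ is at most
$$\Phi(x)+Cr^2/\tau+C\sigma\tau+\theta\log(en)/n.$$
For a large constant $C_0$ this is at most $t$, which contradicts (G2).

Hence the edge from $x$ to $p(x)$ belongs to $A_t$, and $t=2u_0(x)+o(1)$. By (G1) and Lemma 1,
$$p(x)=x-\tau_x\nabla u(x)+O(\tau\delta).\tag{6}$$
Since $m=-\sigma^2\nabla u$, this proves Theorem 1. $\square$

## B. Proof of Theorem 2

We show that one cluster forms at each mode and that it collects its basin. We then determine when two such clusters merge.

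Choose disjoint small balls $B_k$ around the modes on which $u_0$ is strongly convex. By (E1), $u$ is uniformly strongly convex there, with a minimizer $\hat z_k\to z_k$. Let $U_k(b)$ be the component of $\{u_0\le u_0(z_k)+b\}$ containing $z_k$. Fix $b>0$ so small that each $U_k(3b)$ lies in the interior of $B_k$.

### B.1. One cluster at each mode

Let $\rho=\sqrt\delta$. The $k$th *core* is the set of sample points within $\rho$ of $\hat z_k$. Choose $t=2u(\hat z_k)+C_1\rho^2$ so that $2u\le t-\rho^2$ on the core. Note that $\tau=o(\rho^2)$.

Consider a cluster of $A_t$ that meets the core. By (G1) and Lemma 1, its edges have length $O(\sqrt\tau)$, and their ends in $B_k$ satisfy $2u\le t+C\tau$. The cluster therefore stays within $C\rho$ of $\hat z_k$ and has mass $O(\rho^d)$.

By (5), its edges in fact have length $O(\tau+\rho\sqrt\tau)=O(\rho\sigma)$. Its loads are thus $O(\rho^dN)$.

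If two core points at distance at most $\tau$ were in different clusters, the edge between them would have score at most
$$t-\rho^2+C\tau+C(1+\theta)\rho^d.$$
This is less than $t$, because $d\ge3$, $\rho=O(n^{-c})$ and $\theta\le n^{o(1)}$. That contradicts (G2).

By (E3), the core is connected by steps of length at most $\tau$. It therefore lies in one cluster from score $2u_0(z_k)+o(1)$ onward. We call this growing cluster $S_k$.

### B.2. Following the gradient flow

**Lemma 3.** *The points of $Q$ whose trajectories avoid $\bigcup_kU_k(b)$ up to time $T$ have volume at most $Ce^{-cT}$.*

*Proof.* The trajectories stay in a compact sublevel set of $u_0$. Around each critical point that is not a mode, take two small concentric balls. By the stable manifold theorem, points that stay in the outer ball for time $t$ lie within $Ce^{-ct}$ of a submanifold of dimension less than $d$. Their volume is at most $Ce^{-ct}$.

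A *visit* lasts from the first time in an inner ball until the exit from the outer ball. Outside the inner balls and the sets $U_k(b)$, the function $u_0$ decreases at a rate bounded below. A trajectory as in the lemma therefore makes a bounded number $\nu$ of visits and spends a bounded time outside them.

Fix a small $\varepsilon>0$. For large $T$, there is a first index $i$ such that the $i$th visit lasts at least $T_i=\varepsilon^{\nu+1-i}T$. This visit begins before time $C+2\varepsilon T_i$. The flow distorts volume by at most $e^{Ct}$ in time $t$. Summing over $i$ and over integer starting times bounds the volume by
$$CT\sum_i e^{(2C\varepsilon-c)T_i}.$$
For small $\varepsilon$ this proves the lemma. $\square$

In particular, the basins cover almost all of $\mathbb R^d$.

Take $T=c'\log n$ with $c'$ small. The exceptional set in Lemma 3 is deterministic, so by Bernstein's inequality it almost surely contains $O(n^{1-c})$ sample points. Let $x\in Q\cap D_k$ be any other sample point, and consider the chain $x,p(x),p(p(x)),\dots$

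By (6) and (E1), the chain is an Euler scheme for $\dot x=-\nabla u_0$. Its steps are $(1+o(1))\tau$, and the error in the vector field is $O(n^{-c})$. By Gronwall's inequality, it stays within $Cn^{-c}e^{CT}=o(1)$ of the trajectory of $x$ until that trajectory enters $U_k(b)$.

In $B_k$, outside the core, we have $|\nabla u|\ge c\rho$, and $\delta=o(\rho)$. So (6) gives $u(p(y))<u(y)$ there. The chain thus remains in $U_k(2b)$ until it reaches the core, which it must do because the sample is finite.

Along the whole chain $u_0\le u_0(x)+o(1)$. Appendix A.3 bounds the scores of its edges, so
$$x\in S_k\ \text{ by score }\ 2u_0(x)+o(1).\tag{7}$$
This holds in particular for every sample point of $U_k(b)$.

### B.3. Separation of the basins

If $M\ge2$, the hypothesis of part (a) gives $\theta\to\infty$. Consider the first merge of two clusters $S_k$ and $S_l$.

At score $2u_0(z_k)+4b$, the cluster $S_k$ is confined to $U_k(3b)$, by (G1) and Lemma 1. By (7), it already contains the sample points of $U_k(b)$. The same holds for $S_l$.

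At the merge, both masses are therefore at least some fixed $p_0>0$. Its score is at least $-C+\theta J(p_0,p_0)$, which tends to infinity.

Fix $\varepsilon>0$. By (7) and the law of large numbers, just before this merge every $S_i$ has mass at least $\pi_i-\varepsilon$. The score of the merge is thus at least
$$-C+\theta J(\pi_k-\varepsilon,\pi_l-\varepsilon).$$
Any cluster other than $S_1,\dots,S_M$ has mass at most $M\varepsilon$. By (3), it could be joined to another cluster with score at most
$$L+\theta M\varepsilon\log\frac{e}{M\varepsilon}.$$
Since $\liminf\theta/L>1/J_*$, the second score is smaller when $\varepsilon$ is small and $n$ is large. So no other cluster exists at that moment. The clusters $S_k$ thus remain distinct until exactly $M$ clusters are left, and they are distinct in the output.

For any $M$ and any fixed $T$, the forest $A_T$ has at least $cn$ isolated vertices, by (G1) and the remark after Lemma 1. Since $K=o(n)$, the output contains $A_T$. Now (7) proves part (a).

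We also obtain the ratio stated in Section 4.2. For large fixed $T$, the forest $A_T$ has at least $(1-\varepsilon)n$ edges, each with gain at least $L-T$. Every forest has $w_T\mathcal H\le n(L+C)$. Finally, every forest with $K$ trees increases the balancing term by $n-K-O(\log n)$.

### B.4. Collapse below the threshold

Edges at the $K$ isolated points of part (b) have gain $o(1)$. These points are singletons in $A_{L-1}$, so the output contains $A_{L-1}$.

Suppose that $S_1\ne S_2$ in $A_{L-1}$. By (7), their masses tend to $\pi_1$ and $\pi_2$, and all other masses tend to zero. Lemma 2 then gives an edge between two clusters with score at most $C+\theta(J_*+o(1))$. This is less than $L-1$ for large $n$, which contradicts (G2).

Hence $S_1=S_2$, and by (7) its mass tends to one. $\square$

## C. Proof of Theorem 3

Define the total cost $\mathcal C(A)=L|A|-w_T\mathcal H(A)$. Adding $e$ to $A$ increases it by $\operatorname{cost}(e\mid A)$. By (3), deleting $e$ decreases it by at least $\varphi(e)$. Among forests with a given number of trees, maximizing (2) is the same as minimizing
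$$\mathcal C(A)-\theta H(Z_A).\tag{8}$$
We treat bounded $\theta$ first. We then describe the optimum for $\theta=0$ and show that it can be split evenly at bounded cost.

### C.1. Bounded balancing weight

Let $\theta$ be bounded, and let $A$ minimize (8) among forests with a fixed number $k$ of trees. We claim that for large $n$ all light vertices of $Q$ lie in one tree.

Otherwise, Lemma 2 lets us join two trees at cost at most $C$. Fix $T>C+\sup\theta\cdot\log k$. At most $k$ vertices are isolated, so by the remark after Lemma 1 the forest has an edge with $\varphi>T$. Deleting it restores $k$ trees. The two changes together decrease (8), a contradiction.

Since $Q$ is arbitrary and all but $o(n)$ vertices are light, the largest mass tends to one.

### C.2. The optimum without balancing

**Lemma 4.** *Let $F$ minimize $\mathcal C$ among forests with a fixed number of trees. For large $n$, all sample points of $Q$ lie in one tree, and the paths between them stay in a fixed larger ball. Each vertex of $Q$ has degree $O((\log n)^2)$, and its edges have length $O(\tau)$.*

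*Proof. Step 1: every vertex of $Q$ is light.* Suppose that $v\in Q$ is not. Its neighbors beyond distance $\sigma\log n$ have total weight less than one. It therefore has at least $n^{-\alpha}N-1$ neighbors within that distance.

By (E3), at most half of these lie within $R_1=c\sigma n^{-\alpha/d}$ of $v$, for small $c$. By Lemma 2 and the choice of $\alpha$, all but $o(n^{-\alpha}N)$ of the others are light. The ball of radius $\sigma\log n$ is covered by $o(n^{-\alpha}N)$ cells of diameter $R_0$. So $v$ has two light neighbors $x,y$ with $|x-y|\le R_0$ and $|x-v|\ge R_1$.

Replace $vx$ by $xy$. By Lemma 1, the deletion saves at least $2u(x)+cn^{-2\alpha/d}$. By (4) and (5), the addition costs at most $2u(x)+Cn^{-\alpha}$. Since $d\ge3$, this contradicts optimality.

*Step 2: an exchange inequality.* Suppose that all loads within distance $2$ of $Q$ are at most $\varepsilon N$, where $1/N\le\varepsilon\le n^{-\alpha}$. Put $R=r+\sqrt{\tau\varepsilon}$. Let $xv\in F$ with $v\in Q$ and $|x-v|\le1$. Let $\Phi^*$ be the maximum of $\Phi$ on the segment from $x$ to $v$.

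There is a chain of sample points $x=y_0,\dots,y_m=v$ with steps $O(r)$ and $\Phi(y_i)\le\Phi^*+Cr^2$. To construct it, subdivide the segment at spacing at most $r$. Move each interior division point by $r$ in the direction of $-\nabla\Phi$, or not at all if the gradient vanishes. Then choose a sample point within $r$ of the result.

Between $y_i$ and $y_{i+1}$, insert a third sample point within $r$ of $P(y_i)$. By (4) and (5), every step of the resulting walk costs at most $\Phi^*+CR^2/\tau$. Some step joins two trees of $F-xv$. Optimality therefore gives
$$\varphi(x,v)\le\Phi^*+CR^2/\tau.$$
In particular $|x-v|=O(\sqrt\tau)$, so (5) applies at both ends.

If $\Phi^*$ is attained at an end of the segment, then $|v-P(x)|\le CR$ or $|x-P(v)|\le CR$. Otherwise, both $\Phi(x)$ and $\Phi(v)$ are at least $\Phi^*-C|x-v|^2$. Both distances are then at most $CR+C\sqrt\tau\,|x-v|$. The identity
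$$2(v-x)=(v-P(x))-(x-P(v))+h(x)-h(v)$$
gives $|x-v|\le CR$ in this case.

Since $P$ is bi-Lipschitz, the neighbors of $v$ within distance $1$ lie in three sets of diameter $O(R)$. There are $O(nR^d)$ of them, all within $O(\tau+R)$ of $v$.

*Step 3: iteration.* Edges longer than $1$ contribute less than one to any load. Step 2 thus improves the load bound from $\varepsilon$ to
$$C\big((r/\sigma)^d+\varepsilon^{d/2}\big)$$
on a ball whose radius is smaller by $2$. Start from $\varepsilon=n^{-\alpha}$ on a sufficiently large ball. Since $d/2>1$, a bounded number of rounds gives $\varepsilon=O((r/\sigma)^d)$ and $R=O(r)$. This proves the degree and length bounds for edges of length at most $1$.

*Step 4: paths and long edges.* By Step 1 and Appendix C.1, the sample points of $Q$ lie in one tree. Suppose that deleting an edge $e$ separates two of them. Lemma 2 supplies a replacement of bounded cost, so $\varphi(e)\le C$. By Lemma 1, a path of such edges cannot cross a shell on which $2u_0>C+1$. This confines the paths to a fixed ball.

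Finally, suppose that $vz\in F$ has $v\in Q$ and length $\xi>1$. Apply the previous paragraph to the ball $Q^+$ obtained by enlarging $Q$ by $1$. It shows that all sample points of $Q^+$ are on the side of $v$ in $F-vz$.

Choose such a point $v'$ with $|v'-z|\le\xi-1/2$. The gain of $v'z$ is at least
$$w_{v'z}\ge w_{vz}\,e^{\xi/4\sigma^2},$$
whereas the gain of $vz$ is at most $w_{vz}(2\log n+2+\xi^2/\sigma^2)$. Replacing $vz$ by $v'z$ improves $F$, a contradiction. $\square$

### C.3. Splitting at bounded cost

**Lemma 5.** *Let $F$ be as in Lemma 4. Fix $j\ge2$ and a small $\varepsilon>0$. For large $n$, the largest tree of $F$ can be replaced by $j$ trees on the same vertices, each of mass $1/j+O(\varepsilon)$, while increasing $\mathcal C$ by at most a constant $C_\varepsilon$.*

*Proof.* Choose $Q$ with $\int_Qf>1-\varepsilon$. The *weight* of a vertex set is its number of points in $Q$ divided by $n$.

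All changes below take place in a fixed ball, where degrees stay $O((\log n)^2)$ and edge lengths stay $O(\tau)$. Since $(\log n)^2/N=O(\tau)$, we obtain the following from (3)–(5). Every edge added or deleted within distance $O(\tau)$ of a vertex $v$ has cost
$$2u(v)+O(\tau).\tag{9}$$

*Cutting into small pieces.* Root the largest tree at a point of $Q$. While the tree containing the root has weight above $4\varepsilon$, take a lowest vertex $v$ whose proper descendants have weight at least $\varepsilon$.

Each child subtree of $v$ has weight less than $\varepsilon+1/n$. We can therefore select child subtrees of positive weight whose total weight lies in $[\varepsilon,3\varepsilon]$. Detach them from $v$ and join their roots in a path.

The vertices involved lie on paths between points of $Q$, so Lemma 4 applies to them. The operation deletes $m=O((\log n)^2)$ edges and adds $m-1$. By (9), it changes $\mathcal C$ by $O(1)$.

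We end with at most $1/\varepsilon$ pieces, each of weight between $\varepsilon$ and $4\varepsilon$. Arrange them in $j$ groups of weight $1/j+O(\varepsilon)$.

*Joining two pieces of a group.* Pick a point of $Q$ in each piece. If the two points are at distance $O(\tau)$, join them directly at bounded cost.

Otherwise, subdivide the segment between them at spacing between $C_2\tau$ and $2C_2\tau$. Take $C_2$ large compared with the current bound on edge lengths. Within $\tau$ of each interior division point, choose a vertex of $Q$ of bounded degree. Such a vertex exists because there are at least $cn\tau^d$ candidates, and their edges form a forest on $O(n\tau^d)$ vertices. The chosen vertices have disjoint neighborhoods.

For each chosen vertex $v$, delete its $m\ge1$ edges and join its former neighbors in a path of $m-1$ edges. This isolates $v$ and keeps the rest of its piece connected. Then join the two pieces by a path through the isolated vertices.

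Charge each chosen vertex with the path edge that enters it. Equally many edges are then added and deleted near that vertex, so (9) gives a net cost of $O(\tau)$. There are $O(1/\tau)$ chosen vertices, and the last edge of the path costs $O(1)$. The total cost is bounded, and only $O(1/\tau)=o(n)$ points change group.

Fewer than $1/\varepsilon$ such operations connect each group. Each preserves the degree and length bounds up to constant factors. The points outside $Q$ change the masses by at most $\varepsilon$. $\square$

### C.4. Unbounded balancing weight

Pass to a subsequence along which the sorted masses of $A_n$ converge. Let $p_1,\dots,p_j$ be the positive limits. They sum to one because $K$ is fixed. If $j=1$, there is nothing to prove. If $j\ge2$, Appendix C.1 shows that $\theta\to\infty$.

Let $F$ minimize $\mathcal C$ among forests with $K-j+1$ trees. A large ball contains at least $cn$ points from each of the $j$ large clusters of $A_n$. We can thus apply Lemma 2 to $A_n$ a total of $j-1$ times, which gives
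$$\mathcal C(F)\le\mathcal C(A_n)+C.$$
Lemma 5 turns $F$ into a forest $F'$ with $K$ trees and $\mathcal C(F')\le\mathcal C(A_n)+C_\varepsilon$. Since $A_n$ minimizes (8),
$$H(Z_{A_n})\ge H(Z_{F'})-C_\varepsilon/\theta.$$
Let $n\to\infty$ and then $\varepsilon\to0$. We obtain
$$-\sum_{i=1}^jp_i\log p_i\ge\log j.$$
This forces $p_1=\dots=p_j=1/j$. $\square$
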